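# Extrinsic regression with an intrinsic target on every closed manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extrinsic regression embeds manifold-valued responses in a linear space, smooths them there, and projects back. Its target depends on the embedding and generally differs from the intrinsic regression function. We show that under small symmetric errors a suitable embedding removes this difference on every closed Riemannian manifold. The main step is geometric: every such manifold has a smooth equivariant isometric embedding in Hilbert space whose chordal distance is a function of geodesic distance. Its truncations are linear images of the Laplace eigenmap. With them the extrinsic kernel estimator attains the minimax rate for the intrinsic regression function. It needs $n^{o(1)}$ coordinates, and only $(\log n)^{d+a}$, for any $a>0$, on an analytic manifold of dimension $d$. We also find the cost of accuracy in fixed dimension. For a discrepancy of order $\sigma^{2N+2}$ at noise level $\sigma$, an ambient dimension of order $N^d$ is always sufficient and generically necessary.

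**Keywords:** Convergence rate; Equivariant embedding; Fréchet mean; Heat kernel; Local regression; Nash embedding.

## 1. Introduction

Directions, frames, shapes and diffusion tensors are naturally treated as points of a manifold, and one often wants to relate them to Euclidean covariates. Intrinsic methods do this by minimizing sums of squared geodesic distances (Davis et al., 2007; Fletcher, 2013; Petersen and Müller, 2019). Lin et al. (2015) introduced a cheaper alternative, which takes a local average of the embedded responses and returns the nearest point of the manifold. They obtained the Euclidean convergence rate for the extrinsic regression function and saw no loss against intrinsic regression in their experiments. They also noted that a good embedding can be hard to construct.

The two methods, however, estimate different functions. The results we know that identify intrinsic and extrinsic centres rely on isometries of the manifold (Bhattacharya and Patrangenaru, 2003; see also McCormack and Hoff, 2021, and Lee and Jung, 2024). A general manifold has no nontrivial isometries. Even on a Stiefel manifold, the usual embedding leaves a bias that does not decrease with the sample size (Example 3.2).

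For symmetric errors this bias would disappear if chordal distance were a function of geodesic distance. Embeddings with this property are called *helical*. They are known for two-point homogeneous spaces and, more generally, harmonic spaces (Schoenberg, 1942; Besse, 1978; Szabó, 1990). Elsewhere the evidence is negative. A closed manifold with a finite-dimensional helical embedding is a Blaschke manifold (Sakamoto, 1982, 1986), and so is symmetric of rank one by a recent preprint (OpenAI, 2026). Gaussian functions of geodesic distance are positive definite at all bandwidths only on Euclidean space (Feragen et al., 2015). Heat kernel embeddings exist on all closed manifolds, but their metric properties hold only asymptotically (Bérard et al., 1994; Zhu, 2013).

We prove that **every closed Riemannian manifold has a smooth helical embedding in Hilbert space**, and that a slowly growing number of its coordinates suffices for regression. The estimator of Lin et al. is then minimax for the intrinsic regression function, with no symmetry required of the manifold. We also prove a higher-order version of the embedding theorem of Nash (1956), with the optimal order of ambient dimension. Its first two orders correspond to Nash's theorem and to the isometric embeddings with prescribed curvature of Gromov (1986, §3.1.5).

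Section 2 describes the model and the embedding, and Section 3 gives examples. Section 4 contains the bias, risk and dimension bounds. Proofs are in the Appendix.

## 2. Extrinsic local regression with a helical embedding

Let $M$ be a smooth closed connected Riemannian manifold of dimension $d$, with geodesic distance $\rho$. We observe independent copies $(X_i,Y_i)$, $i\le n$, of a pair in $\mathbb R^m\times M$ satisfying

$$Y=\exp_{F(X)}\varepsilon,\qquad |\varepsilon|\le\sigma,\qquad \varepsilon\overset{d}{=}-\varepsilon\ \text{ given }X. \tag{2.1}$$

The error law is unknown, may be anisotropic, and may depend on $X$. For small $\sigma$, the point $F(x)$ is the unique minimizer of $E[\rho^2(\cdot,Y)\mid X=x]$ (Afsari, 2011). Thus $F$ is the intrinsic regression function.

For an embedding $J$ in a Euclidean or Hilbert space, the extrinsic regression function minimizes $E[\|J(\cdot)-J(Y)\|^2\mid X=x]$ instead. Let $b_J(\sigma)$ be the supremum, over all models (2.1), of the distance from $F(x)$ to such a minimizer.

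Our embedding is built from a mixture of truncated Gaussians. Let $\chi$ be smooth and nonincreasing on $[0,\infty)$, equal to $1$ near $0$, and zero on $[r_0,\infty)$, where $r_0$ is less than the injectivity radius. Let $(\eta_i)$ be positive and summable, and put $S=\sum_i\eta_i^2E_i$ with independent standard exponential variables $E_i$. For $\delta>0$ define

$$\kappa(r)=c_0\,\chi(r)\,E\Big[(4\pi\delta^2S)^{-d/2}e^{-r^2/(4\delta^2S)}\Big].$$

All negative moments of $S$ are finite, so $\kappa$ is a smooth function of $r^2$. Choose $c_0>0$ so that $\kappa''(0)=-1$.

Let $\phi_1,\phi_2,\dots$ be a real orthonormal eigenbasis of the Laplacian $\Delta\ge0$, with eigenvalues $\lambda_1^2\le\lambda_2^2\le\cdots$. For each $D$ with $\lambda_D<\lambda_{D+1}$, set

$$A_D=\Big(\iint\kappa(\rho(p,q))\phi_j(p)\phi_k(q)\,dp\,dq\Big)_{j,k\le D},\qquad J_D=A_D^{1/2}(\phi_1,\dots,\phi_D)^T.$$

**Theorem 2.1.** *For every $M$ one can choose $\chi$, $(\eta_i)$ and $\delta$ so that the following hold.*

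*(a) There is a smooth isometric embedding $J_\infty:M\to\ell^2$, equivariant under all isometries of $M$, with*
$$\langle J_\infty(p),J_\infty(q)\rangle=\kappa(\rho(p,q))\qquad\text{for all }p,q\in M.$$

*(b) Each $A_D$ is positive definite and each $J_D$ is equivariant. Under suitable linear isometries $\mathbb R^D\to\ell^2$, the error $e_D=\|J_\infty-J_D\|_{C^2}$ is $O(D^{-a})$ for every $a$. In particular, $J_D$ is an embedding for large $D$.*

*(c) If $M$ and its metric are real analytic and $\theta\in(0,1)$ is given, the choices can be made so that $e_D\le C\exp(-cD^{\theta/d})$.*

Let $K$ be a bounded, even, compactly supported probability density on $\mathbb R^m$, and write $K_h=h^{-m}K(\cdot/h)$. With the embedding $J_D$, the estimator of Lin et al. is

$$\widehat F_D(x)\in\operatorname*{argmin}_{q\in M}\left\|J_D(q)-\frac{\sum_iK_h(X_i-x)J_D(Y_i)}{\sum_iK_h(X_i-x)}\right\|.$$

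Ties are resolved measurably, and a fixed point is returned if the denominator vanishes.

**Remark 2.1.** For an arbitrary conditional law, the extrinsic regression function of $J_\infty$ maximizes $E[\kappa(\rho(\cdot,Y))\mid X=x]$, so it is defined by geodesic distances alone. Part (a) also shows that every closed manifold carries a smooth nonconstant Gaussian field whose covariance depends only on geodesic distance.

**Remark 2.2.** Symmetry of the errors cannot be weakened to mean zero, whatever smooth embedding $J$ is used. If the metric induced by $J$ is not parallel, Lemmas A.2 and A.3 already give a discrepancy of order $\sigma^2$. Otherwise the image $c$ of any geodesic has constant speed, so
$$\langle c'(0),c(t)-c(0)\rangle=t\|c'(0)\|^2-\tfrac16t^3\|c''(0)\|^2+O(t^4).$$
Since $J(M)$ is bounded, $c''\ne0$ somewhere. A centred but skewed error along that geodesic gives a discrepancy at least of order $\sigma^3$.

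## 3. Examples and applications

**Example 3.1.** Consider the standard embeddings of spheres, planar shape spaces and Grassmannians. Every geodesic reflection extends to an ambient isometry, so the quantity $\mathcal Bk_J$ of Lemma A.2 vanishes. Hence $b_J(\sigma)=0$ for small $\sigma$. This is the classical case, in which no new embedding is needed.

**Example 3.2.** Let $M$ be the Stiefel manifold of orthonormal pairs in $\mathbb R^3$, with the inclusion $J$ in $\mathbb R^{3\times2}$ and the induced metric. The quartic term of the squared chordal distance is $-\|\mathrm{II}(v,v)\|^2/12$, and the second fundamental form at $P$ is $\mathrm{II}(v,v)=-Pv^Tv$.

At $P=(e_1,e_2)$, the unit vectors $(e_3,0)$ and $(e_2,-e_1)/\sqrt2$ give $\|\mathrm{II}\|^2=1$ and $1/2$. The universal cover $S^3$ is not a product, so the restricted holonomy group is $SO(3)$. The quartic term is therefore not parallel, and Lemmas A.2 and A.3 give $b_J(\sigma)\asymp\sigma^4$.

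Thus the usual extrinsic estimator can be inconsistent for $F$, although $J$ is isometric and equivariant. Theorem 4.2 restores the minimax rate with $O((\log n)^{3+a})$ coordinates.

**Example 3.3.** A compact subset of any Riemannian manifold has a neighbourhood isometric to an open subset of a closed manifold. To see this, double a smooth compact neighbourhood and extend the metric. Our results for smooth metrics therefore apply when $F$ ranges over a compact set of positive definite matrices with the affine-invariant metric. They apply equally to compact sets of nonsingular three-dimensional Kendall shapes.

## 4. Asymptotic properties of the estimator

The first result identifies the population target.

**Theorem 4.1.** *There are $\sigma_0>0$, $D_0$ and $C$ such that*
$$b_{J_\infty}(\sigma_0)=0,\qquad b_{J_D}(\sigma_0)\le Ce_D\quad(D\ge D_0).$$
*In particular, the extrinsic regression function of $J_\infty$ equals the intrinsic one in every model (2.1) with $\sigma\le\sigma_0$.*

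Fix a Lipschitz design density $f_X$ that is positive on $[0,1]^m$. Let $\mathcal P(\sigma,L)$ consist of the models (2.1) with this design that satisfy the following condition. For each $u\in C^2(M)$, the function $x\mapsto E[u(Y)\mid X=x]$ is $C^2$, with first and second derivatives bounded by $L\|u\|_{C^2}$.

**Theorem 4.2.** *Let $0<\sigma\le\sigma_0$, $L>0$ and $h=n^{-1/(m+4)}$. For $D\ge D_0$,*
$$\sup_{\mathcal P(\sigma,L)}E\int_{[0,1]^m}\rho^2(\widehat F_D(x),F(x))\,dx\le C\big(n^{-4/(m+4)}+e_D^2\big),$$
*where $C$ does not depend on $n$ or $D$. The minimax risk over $\mathcal P(\sigma,L)$ has order $n^{-4/(m+4)}$. It is attained with $D=n^{o(1)}$. For analytic metrics it is attained with $D=O((\log n)^{d+a})$, for any prescribed $a>0$.*

We next ask what one fixed finite-dimensional embedding can achieve. Let $D_N(M)$ be the least $D$ for which some smooth embedding $J:M\to\mathbb R^D$ has $b_J(\sigma)=O(\sigma^{2N+2})$ as $\sigma\to0$.

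**Theorem 4.3.** *Let $N\ge1$.*

*(a) Every $M$ has a smooth isometric embedding $J$ in dimension $5(d+1)\binom{2N+d}{d}$ such that, for some constants $c_j$,*
$$\|J(p)-J(q)\|^2=\rho^2+c_2\rho^4+\dots+c_N\rho^{2N}+O(\rho^{2N+2}),\qquad\rho=\rho(p,q). \tag{4.1}$$
*Consequently $D_N(M)\le5(d+1)\binom{2N+d}{d}$.*

*(b) For $d\ge2$ there is $c(d)>0$ such that $D_N(M)\ge c(d)N^d$ for a $C^\infty$-open and dense set of metrics on $M$.*

For $d\ge2$, a residual set of metrics therefore has $D_N(M)\asymp N^d$. For these metrics no finite-dimensional embedding has the exactness of Theorem 4.1.

## 5. Conclusion

Under small symmetric errors, embedding, averaging and projecting recovers the intrinsic regression function at the optimal rate on every closed manifold. The embedding is obtained from the Laplace eigenfunctions and one radial kernel.

Two points remain open. Our argument does not give explicit values of $\delta$ and $\sigma_0$. Also, the lower bound in Theorem 4.3 concerns vanishing noise. It suggests that about $(\log n)^d$ coordinates are generically needed at a fixed noise level, but we have not proved this.

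## Appendix

We use the following published facts. Here $p_t$ is the heat kernel and $g_t=(4\pi t)^{-d/2}e^{-\rho^2/4t}$.

**(F1)** On $\{\rho\le r_0\}$ there are functions $u_t$, smooth jointly in $t\ge0$ and $(p,q)$, such that $p_t-g_tu_t=O(t^\infty)$ in $C^\infty$. Moreover $u_0>0$ and $u_0(p,p)=1$. This is the Borel-summed heat expansion (Berline et al., 1992, Ch. 2).

**(F2)** For an analytic metric, the heat coefficients form an analytic symbol, and one may instead sum the first $\lfloor c/t\rfloor$ terms. The resulting $u_t$ are holomorphic on a fixed complex neighbourhood of the diagonal and converge uniformly there to $u_0$. The difference $p_t-g_tu_t$ is holomorphic and $O(e^{-c'/t})$ there (Golse et al., 1996).

**(F3)** The operator $\sqrt\Delta$ is pseudodifferential of order one (Seeley, 1967).

**(F4)** For an analytic metric and small $\tau>0$, the operator $e^{-\tau\sqrt\Delta}$ maps $L^2(M)$ isomorphically onto the holomorphic functions on the Grauert tube $M_\tau$ with boundary values in $H^{(d-1)/4}(\partial M_\tau)$ (Boutet de Monvel, 1978; Stenzel, 2014).

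Put $G_t=\chi(\rho)g_t$, and fix a small $t_0$. In the analytic case take $r_0$ small enough for (F2) to apply. Set $\beta_t=\chi(\rho)/u_t$ for $0\le t\le t_0$ and $\beta_t=0$ for $t>t_0$. Define $r_t$ by

$$G_t=\beta_t\,p_t+r_t\qquad(t>0). \tag{A.1}$$

The families $\beta_t$ and $r_t$ are bounded in $C^\infty(M\times M)$. As $t\to0$ we have $\beta_t\to\beta_0$ and $r_t\to0$ uniformly, and $\beta_0(p,p)=1$. Let $\beta_{jk}(t)$ and $r_{jk}(t)$ be their coefficients in the basis $\phi_j\otimes\phi_k$, and put
$$B_{jk}=\sup_t|\beta_{jk}(t)|,\qquad R_{jk}=\sup_t|r_{jk}(t)|.$$

Let $\Pi_i$ be the spectral projection of $\sqrt\Delta$ for $[i,i+1)$. Viewing a function $u$ as a multiplication operator, set $N_l(u)=\sup_i\|\Pi_{i+l}u\Pi_i\|$ for $l\in\mathbb Z$. Weighted sums of such norms are familiar from the theory of matrices with off-diagonal decay (Jaffard, 1990). Finally put
$$v_\delta(s)=\prod_i(1+\delta\eta_is),\qquad V_j=\sum_lv_1(|l|)N_l(\phi_j).$$

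**Lemma A.1.** *One can choose $\chi$ and $(\eta_i)$ so that*
$$\sum_{j,k}B_{jk}V_jV_k+\sum_{j,k}R_{jk}v_1(\lambda_j)v_1(\lambda_k)<\infty. \tag{A.2}$$
*In the analytic case one can take $\eta_i=i^{-1/\theta}$ for any $\theta\in(0,1)$.*

*Proof.* We use Weyl's law and the bound $\|\phi_j\|_{C^r}\le C_r(1+\lambda_j)^{r+d}$.

*Smooth case.* The numbers $B_{jk}$ and $R_{jk}$ decay faster than every power of $\lambda_j+\lambda_k$. By (F3), the $s$-fold commutator of $\sqrt\Delta$ with a smooth function $u$ has order zero. Its operator norm is therefore bounded by some $C^r$ norm of $u$. Since the spectral windows have length one, any operator $U$ on $C^\infty(M)$ satisfies
$$\|\Pi_{i+l}[\sqrt\Delta,U]\Pi_i\|\ge(|l|-1)\|\Pi_{i+l}U\Pi_i\|.$$
Iterating gives $N_l(\phi_j)\le C_s(1+\lambda_j)^{a(s)}(1+|l|)^{-s}$ for every $s$. Hence (A.2) holds with any polynomial in place of $v_1$.

Now choose $\eta_i\in(0,2^{-i}]$ successively, so small that inserting the factor $1+\eta_is$ increases the left side of (A.2) by at most $2^{-i}$. Dominated convergence makes each choice possible, and monotone convergence gives (A.2).

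*Analytic case.* Take $\theta<\theta'<1$, and take $\chi$ in the Gevrey class of order $1/\theta'$. By (F2), the families $\beta_t$ and $r_t$ are bounded in that class. Applying $(\Delta_p+\Delta_q)^i$ to either gives a function bounded by $C^{i+1}((2i)!)^{1/\theta'}$. Optimizing over $i$ yields
$$B_{jk}+R_{jk}\le C\exp\big(-c(\lambda_j+\lambda_k)^{\theta'}\big).$$

Apply (F4) at radius $2\tau$. Interior estimates show that any fixed number of derivatives of $\phi_j$ on $\overline{M_\tau}$ are $O(e^{2\tau\lambda_j})$. Then (F4) at radius $\tau$ gives
$$\|e^{\tau\sqrt\Delta}\phi_je^{-\tau\sqrt\Delta}\|\le Ce^{2\tau\lambda_j}.$$
Using adjoints for negative $l$, we obtain
$$N_l(\phi_j)\le C\min\{(1+\lambda_j)^d,\ e^{2\tau\lambda_j-\tau|l|}\}.$$

For $\eta_i=i^{-1/\theta}$ we have $\log v_1(s)\le\int_0^\infty\log(1+sx^{-1/\theta})\,dx=Cs^\theta$. Splitting the sum at $|l|=4\lambda_j$ gives $V_j\le C\exp(C\lambda_j^\theta)$. Since $\theta<\theta'$, (A.2) follows. ∎

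**Proof of Theorem 2.1.** Let $\mathcal A$ be the operator with kernel $EG_{\delta^2S}=\kappa(\rho)/c_0$. We show that, after multiplication on both sides by a suitable weight, it converges to the identity as $\delta\to0$.

*The weight.* For $0<\delta\le1$ set
$$\psi(\lambda)=Ee^{-\delta^2S\lambda^2}=\prod_i(1+\delta^2\eta_i^2\lambda^2)^{-1},\qquad w=\psi^{-1/2},\qquad W=\sum_iw(i)\Pi_i.$$
The inequality $\sqrt{1+a^2}\le\sqrt{1+b^2}\,(1+|a-b|)$ gives
$$w(\lambda)/w(\lambda')\le v_\delta(|\lambda-\lambda'|). \tag{A.3}$$
Also $v_\delta\le v_1$, and $v_\delta\to1$ pointwise as $\delta\to0$.

Let $U_j=W^{-1}\phi_jW$, and decompose it into block diagonals. By (A.3) and dominated convergence,
$$\|U_j\|\le V_j,\qquad\|U_j-\phi_j\|\le\sum_l(v_\delta(|l|)-1)N_l(\phi_j)\to0. \tag{A.4}$$

*The weighted operator.* The kernel $\beta_tp_t$ represents the operator $\sum_{j,k}\beta_{jk}(t)\,\phi_je^{-t\Delta}\phi_k$. Put
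$$\psi_{jk}(\lambda)=E\big[\beta_{jk}(\delta^2S)e^{-\delta^2S\lambda^2}\big].$$
Averaging (A.1) gives the following identity of forms on finite sums of eigenfunctions:
$$Q:=W\mathcal AW=\sum_{j,k}U_j^*\,W^2\psi_{jk}(\sqrt\Delta)\,U_k+W(Er_{\delta^2S})W. \tag{A.5}$$

The ratio $\psi_{jk}/\psi$ is an average of $\beta_{jk}(\delta^2S)$ under the law of $S$ tilted by a nonincreasing function. Splitting at $S=1/\delta$ gives, uniformly in $\lambda$,
$$\Big|\frac{\psi_{jk}(\lambda)}{\psi(\lambda)}-\beta_{jk}(0)\Big|\le\sup_{t\le\delta}|\beta_{jk}(t)-\beta_{jk}(0)|+2B_{jk}\frac{P(S>1/\delta)}{P(S\le1/\delta)}\to0.$$
By (A.3), the spectrum of $W^2\psi(\sqrt\Delta)$ lies in $[v_\delta(1)^{-2},1]$. Together with (A.4), this shows that the $(j,k)$ term of (A.5) has norm at most $B_{jk}V_jV_k$. It also shows that this term converges in norm to multiplication by $\beta_{jk}(0)\phi_j\phi_k$.

By (A.2) and dominated convergence, the whole sum converges in norm to multiplication by
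$$\sum_{j,k}\beta_{jk}(0)\phi_j(p)\phi_k(p)=\beta_0(p,p)=1.$$
The last term of (A.5) has norm at most $\sum_{j,k}v_1(\lambda_j)v_1(\lambda_k)E|r_{jk}(\delta^2S)|$, which tends to zero, again by (A.2). Since $Q$ is symmetric, we can fix $\delta$ with
$$\tfrac12I\le Q\le\tfrac32I.$$
In particular, every $A_D$ is positive definite.

*The embedding.* Identify $L^2(M)$ with $\ell^2$ through the eigenbasis. Put $w_j=w(\lfloor\lambda_j\rfloor)$ and define
$$J_\infty(p)=\sqrt{c_0}\,Q^{1/2}\big(\phi_j(p)/w_j\big)_{j\ge1}.$$
The function $w$ grows faster than every polynomial, so $J_\infty$ is smooth. Its Gram kernel is
$$c_0\sum_{j,k}\langle\mathcal A\phi_k,\phi_j\rangle\phi_j(p)\phi_k(q)=\kappa(\rho(p,q)).$$
It is isometric because $\kappa''(0)=-1$, and injective because $\kappa(r)<\kappa(0)$ for $r>0$. Isometries of $M$ act orthogonally on each eigenspace and commute with $W$ and $\mathcal A$. This gives the equivariance of $J_\infty$ and of $J_D$.

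Now replace the entries $\phi_j(p)/w_j$ with $j>D$ by zero. The resulting map has the same Gram kernel as $J_D$, so it is the image of $J_D$ under a linear isometry. Hence
$$e_D\le C\sum_{j>D}(1+\lambda_j)^{d+2}/w_j,$$
and Weyl's law gives (b). If $\eta_i=i^{-1/\theta}$, then $w(\lambda)\ge2^{\lfloor(\delta\lambda)^\theta\rfloor/2}$, which gives (c). ∎

For the remaining proofs write $k_J(p,q)=\|J(p)-J(q)\|^2$. Let $H$ be smooth and symmetric near the diagonal of $M\times M$, and zero on the diagonal. With $d_1$ denoting the differential in the first argument, define
$$\mathcal BH(p,v)=d_1H(p,\exp_pv)+d_1H(p,\exp_p(-v)).$$
Since $d_1\rho^2(p,\exp_pv)=-2\langle v,\cdot\rangle$, **the operator $\mathcal B$ annihilates smooth functions of $\rho^2$**. Put $s_J(\sigma)=\sup_{p,\,|v|\le\sigma}|\mathcal Bk_J(p,v)|$.

**Lemma A.2.** *Let $J$ map $M$ to a Hilbert space, with $\|J\|_{C^2}\le\Lambda$ and $\|J(p)-J(q)\|\ge\rho(p,q)/\Lambda$. There are $\sigma_0>0$ and $C$, depending only on $M$ and $\Lambda$, with the following property. Let $\varepsilon\in T_pM$ be symmetric with $|\varepsilon|\le\sigma\le\sigma_0$, and let $\mu=EJ(\exp_p\varepsilon)$. For any $z$, every minimizer $q$ of $\|J(\cdot)-z\|$ satisfies*
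$$\rho(p,q)\le C\big(\|z-\mu\|+s_J(\sigma)\big).$$
*Moreover, $C^{-1}s_J(\sigma)\le b_J(\sigma)\le Cs_J(\sigma)$.*

*Proof.* Symmetry gives $\langle\mu-J(p),dJ_p(\cdot)\rangle=-\frac14E\,\mathcal Bk_J(p,\varepsilon)$. Also $\|\mu-J(p)\|\le C\sigma$.

Write $q=\exp_pv$ with $|v|=\rho(p,q)$, so that $J(q)-J(p)=dJ_pv+O(|v|^2)$. Minimality of $q$ gives
$$\Lambda^{-2}|v|^2\le2\langle z-J(p),J(q)-J(p)\rangle\le C|v|\big(\|z-\mu\|+s_J(\sigma)\big)+C\sigma|v|^2.$$
For small $\sigma_0$ the last term is absorbed, which proves the first claim. Taking $z=\mu$ bounds $b_J$ from above.

For the lower bound let $\varepsilon=\pm v$ with equal probabilities. The function $\|J(\cdot)-\mu\|^2$ has differential $\frac12\mathcal Bk_J(p,v)$ at $p$, zero differential at its minimizers, and bounded Hessian. ∎

**Proof of Theorem 4.1.** By Theorem 2.1, one value of $\Lambda$ serves for $J_\infty$ and for all $J_D$ with $D$ large. Since $k_{J_\infty}=2\kappa(0)-2\kappa(\rho)$, we have $s_{J_\infty}(\sigma_0)=0$, and hence $s_{J_D}(\sigma_0)\le Ce_D$. Apply Lemma A.2. ∎

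**Proof of Theorem 4.2.** Fix $x\in[0,1]^m$ and put $\mu(x)=E[J_D(Y)\mid X=x]$. Define
$$\hat f=\frac1n\sum_iK_h(X_i-x),\qquad Z=\frac1n\sum_iK_h(X_i-x)\big(J_D(Y_i)-\mu(x)\big).$$
For unit vectors $e$, the functions $\langle e,J_D\rangle$ have uniformly bounded $C^2$ norms. Taylor expansion and the evenness of $K$ therefore give $\|EZ\|\le Ch^2$. Since $\|J_D\|$ is uniformly bounded, $E\|Z-EZ\|^2\le C/(nh^m)$.

By Chebyshev's inequality, $P(\hat f<c)\le C/(nh^m)$ for some $c>0$ and all large $n$. On this event bound the loss by the squared diameter of $M$. On its complement apply Lemma A.2 with $z=\mu(x)+Z/\hat f$. This gives
$$E\rho^2(\widehat F_D(x),F(x))\le C\big(h^4+(nh^m)^{-1}+e_D^2\big),$$
which proves the upper bound. Requiring $e_D\le1/n$ gives the stated dimensions, with $\theta=d/(d+a)$ in the analytic case.

The lower bound reduces to the classical one of Stone (1982). Take a unit-speed geodesic $\gamma$ and let $Y=\gamma(\vartheta(X)+\xi)$. Here $\xi$ is independent of $X$, and its density has an even $C^1$ square root supported in $[-\sigma,\sigma]$. These models belong to $\mathcal P(\sigma,L)$ when $\|\vartheta\|_{C^2}$ is small. The squared Hellinger distance between two of them is at most $C\int(\vartheta-\tilde\vartheta)^2f_X$.

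Replacing an estimate by its nearest point on a short segment of $\gamma$ containing the range of $F$ at most doubles its error. Assouad's lemma (Tsybakov, 2009, Theorem 2.12), applied to about $h^{-m}$ disjoint bumps of width $h$ and height $ch^2$, then gives risk at least $c'h^4$. ∎

For $H$ as above, expand
$$H(\exp_p(-v/2),\exp_p(v/2))\sim\sum_{\nu\ge1}T_\nu[H](v).$$
Each $T_\nu[H]$ is a field of homogeneous polynomials of degree $2\nu$, which we identify with a symmetric tensor field.

**Lemma A.3.** *Suppose $T_j[H]=0$ for $j<\nu$. Then $\mathcal BH=O(|v|^{2\nu})$. If $\mathcal BH=o(|v|^{2\nu})$ at every point, then $T=T_\nu[H]$ is parallel.*

*Proof.* In normal coordinates at $p$, symmetry of $H$ gives
$$H(x,y)=T_{(x+y)/2}(y-x)+O(|y-x|^{2\nu+2}),$$
with a smooth remainder. Differentiate at $x=0$ in a direction $w$, and add the values at $y=\pm v$:
$$\mathcal BH(p,v)w=(\nabla_wT)(v,\dots,v)-2\nu(\nabla_vT)(w,v,\dots,v)+O(|v|^{2\nu+2}).$$
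This proves the first claim.

Suppose the leading term vanishes. Setting $w=v$ gives $(\nabla_vT)(v,\dots,v)=0$. Differentiating this identity in $v$ gives
$$(\nabla_wT)(v,\dots,v)+2\nu(\nabla_vT)(w,v,\dots,v)=0.$$
Adding the vanishing leading term yields $\nabla T=0$. ∎

**Proof of Theorem 4.3(a).** We follow Nash's scheme of oscillatory approximation and exact correction, one order at a time. Write $T_\nu(f)=T_\nu[k_f]$, which is additive under direct sums of maps. We use the standard fact that every open cover of $M$ has a finite refinement consisting of $d+1$ families of pairwise disjoint open sets. Put $b=\binom{2N+d}{d}$.

*Step 1: a free embedding.* Call $f$ free if its partial derivatives of orders $1,\dots,2N$ are linearly independent at each point. The covering fact gives $d+1$ smooth maps $M\to\mathbb R^d$, at least one of which is a local diffeomorphism at any given point. Take all monomials of degrees $1,\dots,2N$ in each of these maps, together with a Whitney embedding. The result is a free embedding in dimension $2d+1+(d+1)(b-1)$.

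*Step 2: exact correction.* For $\nu\le N$, we claim that $\mathcal T=(T_1,\dots,T_\nu)$ maps the open set of free embeddings onto a $C^\infty$-open set of tensor fields.

The derivative of $\mathcal T$ at $f$ sends $\xi$ to the first $\nu$ tensors of $2\langle f(p)-f(q),\xi(p)-\xi(q)\rangle$. Given target tensors, let $H$ be the symmetric function whose midpoint expansion is exactly their sum. Let $\xi(p)$ be the least-norm vector for which
$$q\mapsto4\langle\xi(p),f(p)-f(q)\rangle-H(p,q)$$
has zero $2\nu$-jet at $q=p$. Freeness makes these linear equations solvable. Exchanging $p$ and $q$ and adding gives
$$2\langle f(p)-f(q),\xi(p)-\xi(q)\rangle=H(p,q)+O(\rho^{2\nu+1}).$$

We have thus found a right inverse of the derivative. Both $\mathcal T$ and this right inverse are differential operators in their arguments, so they are smooth tame maps. A smooth tame map with a smooth tame family of right inverses is locally surjective (Hamilton, 1982, Theorem III.1.1.3). This proves the claim.

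*Step 3: oscillations.* For smooth real functions $a$ and $\varphi$, the map $\lambda^{-\nu}ae^{i\lambda\varphi}$ into $\mathbb C=\mathbb R^2$ has squared chordal distance
$$\lambda^{-2\nu}\Big[(a(p)-a(q))^2+2a(p)a(q)\big(1-\cos\lambda(\varphi(p)-\varphi(q))\big)\Big].$$
Its tensor $T_j$ is $\lambda^{-2\nu}$ times a polynomial in $\lambda$ of degree at most $2j$. As $\lambda\to\infty$ we therefore have, in $C^\infty$,
$$T_j\to0\quad(j<\nu),\qquad T_\nu\to\frac{2(-1)^{\nu+1}}{(2\nu)!}\,a^2(d\varphi)^{2\nu}.$$

*Step 4: decomposition.* Let $s_\nu=\binom{2\nu+d-1}{d-1}$, and let $T$ be any smooth field of degree $2\nu$. We claim that for large $c$ the field $c|v|^{2\nu}+T$ is a sum of at most $2(d+1)s_\nu$ terms $a^2(d\varphi)^{2\nu}$.

At a point, $|v|^{2\nu}$ is a positive multiple of the spherical average of $\langle e,v\rangle^{2\nu}$. These powers span the polynomials of degree $2\nu$, so $|v|^{2\nu}$ is interior to their convex cone. Subtract a small multiple of the sum of a basis of powers, and apply Carathéodory's theorem. This writes $|v|^{2\nu}$ as a positive combination of at most $2s_\nu$ powers that include a basis.

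Extend the linear forms to differentials of functions. By adjusting the basis coefficients, we obtain a smooth positive representation of $|v|^{2\nu}+T/c$ near the point, for all large $c$. Take a finite subcover and refine it into $d+1$ disjoint families. Multiply by a partition of unity consisting of squares, and merge the terms within each family. This proves the claim.

*Step 5: induction.* Suppose that $f\oplus f'$ has $T_j=c_j|v|^{2j}$ for $j<\nu$, where $f$ is a free embedding. Apply Step 4 to $T=(-1)^\nu T_\nu(f\oplus f')$, and append the corresponding maps of Step 3, multiplied by $\sqrt{(2\nu)!/2}$. As $\lambda\to\infty$, the first $\nu$ tensors converge in $C^\infty$ to
$$\big(c_1|v|^2,\ \dots,\ c_{\nu-1}|v|^{2\nu-2},\ (-1)^{\nu+1}c|v|^{2\nu}\big).$$
For large $\lambda$, Step 2 removes the remaining error by replacing $f$ with another free embedding.

After $N$ stages, rescale so that $c_1=1$. This gives (4.1). Since $\sum_{\nu\le N}s_\nu\le b-1$, the dimension is at most
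$$2d+1+(d+1)(b-1)+4(d+1)(b-1)\le5(d+1)b.$$
Finally, apply Lemma A.3 to the remainder in (4.1). Lemma A.2 then gives $b_J(\sigma)=O(\sigma^{2N+2})$. ∎

**Proof of Theorem 4.3(b).**

*Step 1: reduction to a rank bound.* Metrics whose curvature operator is invertible at some point form an open dense set. Their restricted holonomy group is $SO(d)$, so every parallel field of degree $2\nu$ is a constant multiple of $|v|^{2\nu}$.

For such a metric, suppose that $J:M\to\mathbb R^D$ has $b_J(\sigma)=O(\sigma^{2N+2})$. By Lemma A.2, $\mathcal Bk_J=O(|v|^{2N+2})$. Apply Lemma A.3 repeatedly, subtracting a multiple of $\rho^{2\nu}$ at each stage. After rescaling, $J$ satisfies (4.1) for some $c=(c_2,\dots,c_N)$.

In a chart centred at any point, and with $c_1=1$, define
$$\Gamma_\nu=\Big(\partial_x^\alpha\partial_y^\beta\sum_{j\le N}c_j\rho^{2j}(x,y)\Big|_{x=y=0}\Big)_{1\le|\alpha|,|\beta|\le\nu}.$$
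By (4.1), $\Gamma_N=-2(\langle\partial^\alpha J,\partial^\beta J\rangle)$. Hence $D\ge\operatorname{rank}\Gamma_N$. The entries of $\Gamma_N$ are polynomial in $c$ and rational in a finite jet of the metric.

*Step 2: for each $c$, some metric jet gives large rank.* Start with the Euclidean metric, for which $\operatorname{rank}\Gamma_1=d$. For $\nu=2,\dots,N$, put $l=\nu-2$ and choose a multi-index $\gamma$ with $|\gamma|=2l$ and all $\gamma_i\ge\lfloor2l/d\rfloor$. Add to the current metric $t$ times the tensor
$$\omega_z(v,v)=(z_1v_2-z_2v_1)^2z^\gamma.$$

The derivative of $\rho^2$ in $t$ is the integral of $\omega$ along the geodesic. Hence, through total degree $2\nu$, the Taylor series of $\rho^2$ changes by exactly
$$t\,(x_1y_2-x_2y_1)^2\int_0^1\big((1-s)x+sy\big)^\gamma ds.$$
In $\Gamma_\nu$, only the block $|\alpha|=|\beta|=\nu$ changes. It changes by $t\Omega$, where $\Omega$ has the same rank as the coefficient matrix of
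$$(x_1y_2-x_2y_1)^2\sum_{|\alpha|=l,\ \alpha\le\gamma}\binom\gamma\alpha x^\alpha y^{\gamma-\alpha}. \tag{A.6}$$
Combine the rows and columns of maximal nonsingular submatrices of $\Gamma_{\nu-1}$ and $\Omega$. The resulting minor is a polynomial in $t$ with nonzero leading coefficient. So for a suitable $t$,
$$\operatorname{rank}\Gamma_\nu\ge\operatorname{rank}\Gamma_{\nu-1}+\operatorname{rank}\Omega.$$

In (A.6), the exponents of $x$ and $y$ determine each other. Thus $\operatorname{rank}\Omega$ is the number of nonzero coefficients. Fix $\alpha_3,\dots,\alpha_d$, and write $k=\alpha_1$ and $s=\alpha_1+\alpha_2$. The coefficient of $x_1x_2y_1y_2\,x^\alpha y^{\gamma-\alpha}$ is $\binom\gamma\alpha$ times
$$\frac{(\gamma_1-k)(s-k)}{(k+1)(\gamma_2-s+k+1)}-2+\frac{k(\gamma_2-s+k)}{(\gamma_1-k+1)(s-k+1)}.$$
This rational function of $k$ has a pole at $-1$, so it is not identically zero. It therefore has at most four zeros.

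The number of admissible $\alpha$ is the central, and largest, coefficient of $\prod_i(1+z+\dots+z^{\gamma_i})$. It follows that
$$\operatorname{rank}\Omega\ge\frac{(2l/d)^d}{2l+1}-4(l+1)^{d-2}.$$
Summing the positive parts over $l\le N-2$, we obtain a metric jet with $\operatorname{rank}\Gamma_N\ge c(d)N^d$. The constant does not depend on $c_2,\dots,c_N$.

*Step 3: eliminating $c$.* Let $\mathcal J$ be the space of metric jets of the relevant order. By Step 2, for each $c$ the jets with $\operatorname{rank}\Gamma_N<c(d)N^d$ lie in a proper algebraic subset of $\mathcal J$.

Fix $N$ distinct points of $M$, with charts. Consider the $N$-tuples of jets for which a single $c\in\mathbb R^{N-1}$ gives rank below $c(d)N^d$ at all $N$ points. They form a semialgebraic set of dimension at most
$$(N-1)+N(\dim\mathcal J-1)<N\dim\mathcal J.$$
This set is nowhere dense. The map from metrics to their jets at the chosen points is continuous and open, so an open dense set of metrics avoids it. Intersecting with the set of metrics in Step 1 completes the proof. ∎
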